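# Sharp Lower Bounds on the Conductance of Normal–Superconducting Junctions with Correlated Electron and Hole Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

The conductance of a normal–superconducting junction depends on how the scattering of holes is correlated with that of electrons. We determine how far such correlations can lower it, assuming ideal Andreev reflection and no bound state at the energy of the measurement. For any number of modes and prescribed transmission eigenvalues, the minimum over all mode mixing is attained by a permutation of the channels. This remains true under the constraint that applies at zero bias in a magnetic field. For a many-mode chaotic cavity with equal leads, the minimum is about one fifth of the zero-field conductance. We then treat statistically isotropic correlations in the many-mode limit, assuming that the product of the electron and hole scattering matrices has a nonrandom limiting spectrum without too heavy an atom at −1. All such ensembles obey one conductance formula, and we find its exact minimum.

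## I. Introduction

Andreev reflection makes the conductance of a mesoscopic junction sensitive to interference already at leading order in the number of modes. The simplest example is a chaotic cavity joined to a superconductor by $W_1=pN$ modes and to a normal electrode by $W_2=qN$ modes, with $p+q=1$. Write the conductance as $(4e^2/h)\,g$, and let $\gamma$ be the large-$N$ limit of $\langle g\rangle/N$. By summing planar diagrams, Argaman and Zee [1] found

$$
\gamma_{\rm sym}=\frac12\left(1-\frac1{\sqrt{1+4pq}}\right),\qquad 
\gamma_{\rm ind}=\frac{pq}{1+p}. \tag{1}
$$

The first value applies when holes are the exact time reverse of electrons, and the second when the two scatter independently. Unless the superconducting lead is much the wider, the correlation lowers the conductance. One may ask whether some other correlation lowers it further, and by how much. Ref. [1] ends with the related suggestion that intermediate ensembles might behave universally and require only a simple change of the diagrammatic couplings.

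Existing results concern particular correlations. With time-reversal symmetry and zero bias, Beenakker's formula [2] gives $g=\sum_j T_j^2/(2-T_j)^2$ in terms of the transmission eigenvalues. Without that symmetry, these eigenvalues no longer determine $g$. Brouwer and Beenakker [3] obtained averages and variances when each symmetry is either intact or fully broken. Clerk, Brouwer and Ambegaokar [4] computed the full dependence on field and voltage for Gaussian random Hamiltonians, and found that it can be non-monotonic. Their result is expressed through a pairing angle, as in Nazarov's circuit theory [5].

Here we optimize over the correlations themselves. Our first result, Eq. (4), is the least possible conductance at given transmission eigenvalues. It involves no averaging and holds for every number of modes. For one mode it is the familiar bound on two barriers in series [6]. Our second result, Eq. (13), establishes the universality suggested in Ref. [1] for isotropic ensembles whose limiting spectrum satisfies a non-resonance condition. It yields the sharp lower bound (22) for that class.

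The methods have the following sources. The possible singular values of a product of transfer matrices are described by the Horn inequalities [7], which have also been applied to wave transport [8]. The conductance is neither convex nor concave on the resulting polytope, so majorization does not locate its minimum. We use instead a variational argument of the kind developed by Fiedler and Drury for sums of Hermitian matrices [9], and claim no priority for that technique. In the isotropic case we expand in centered scatterers, as in the coherent potential approximation and in Haagerup's treatment of free convolution [10].

Section II proves the general bound, and section III treats the chaotic cavity. Section IV contains the conclusions, and an appendix justifies an exchange of limits.

### Preliminaries

Electrons and holes have $N\times N$ unitary scattering matrices $S_e$ and $S_h$. Each has the block form $\begin{pmatrix} r&t'\\ t&r'\end{pmatrix}$, where the $W_1\times W_1$ block $r$ faces the superconductor. At excitation energy $\epsilon$ one has $S_e=S(\epsilon)$ and $S_h=S^*(-\epsilon)$, the star denoting complex conjugation. Zero bias thus means $S_h=S_e^*$, and a magnetic field allows $S_e\neq S_e^T$. For ideal Andreev reflection [1,2],

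$$
T_{eh}=i\,t_h(1+r_er_h)^{-1}t_e',\qquad g={\rm tr}\,T_{eh}T_{eh}^\dagger . \tag{2}
$$

We assume throughout that $1+r_er_h$ is invertible (almost surely, for ensembles), which means that there is no bound state. By unitarity,

$$
g=\left\|(1-r_h^\dagger r_h)^{1/2}(1+r_er_h)^{-1}(1-r_er_e^\dagger)^{1/2}\right\|_{\rm HS}^2 . \tag{3}
$$

We denote the singular values of $r_e$ and $r_h$ by $\tanh x_j$ and $\tanh y_j$, with $x_j,y_j\in[0,\infty]$ and $1\le j\le W_1$, and we set

$$F(u)=1/\cosh^2u .$$

The transmission eigenvalues are then $F(x_j)$ and $F(y_j)$. A closed channel has $x_j=\infty$.

## II. The least conductance at given transmission eigenvalues

This section makes no assumption about the geometry. We prove the following statement.

*For all unitary $S_e$ and $S_h$ with $1+r_er_h$ invertible,*

$$
g\ \ge\ \min_{\pi}\sum_{j=1}^{W_1}F\!\left(x_j+y_{\pi(j)}\right), \tag{4}
$$

*where $\pi$ runs over permutations. Equality is attained by a pair with the same transmission eigenvalues. If $S_h=S_e^*$, it is attained by a pair that also satisfies this constraint.*

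### A. A trace inequality

The only property of $F$ needed in this subsection is

$$
u\ne v,\quad F'(u)=F'(v)\quad\Longrightarrow\quad F''(u)+F''(v)<0 . \tag{5}
$$

To check it, put $s=\tanh u$ and $t=\tanh v$. Since $F'(u)=2(s^3-s)$, the hypothesis gives $s^2+st+t^2=1$. Hence

$$F''(u)=-2(1-s^2)(1-3s^2)=-2\,t(s+t)\,(t-s)(t+2s).$$

Adding the same expression with $s$ and $t$ exchanged gives $-2(t^2-s^2)^2$. This is nonzero, because $s=-t$ would force $t^2=1$.

*If $A$ and $B$ are positive definite $n\times n$ matrices with eigenvalues $e^{2\alpha_j}$ and $e^{2\beta_j}$, and $C=A^{1/2}BA^{1/2}$ has eigenvalues $e^{2d_j}$, then*

$$
\sum_jF(d_j)\ \ge\ \min_\pi\sum_jF\!\left(\alpha_j+\beta_{\pi(j)}\right). \tag{6}
$$

We use induction on $n$, the case $n=1$ being trivial. By compactness we may suppose that $B$ minimizes the left side on its unitary orbit. If $A$ and $B$ have a common proper nonzero invariant subspace, they split into blocks, and the inductive hypothesis applies to each block. It therefore suffices to show that such a subspace exists when $n>1$.

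Suppose it does not, and consider the map

$$(U_1,U_2)\ \mapsto\ U_1A^{1/2}U_2BU_2^\dagger A^{1/2}U_1^\dagger$$

from pairs of unitaries to positive matrices of determinant $\det C$. A Hermitian matrix $H$ orthogonal to the image of its differential at $(1,1)$ satisfies

$$[H,C]=0,\qquad [A^{1/2}HA^{1/2},B]=0 .$$

The first relation shows that $L=HC$ is Hermitian. The second shows that

$$A^{1/2}LA^{-1/2}=(A^{1/2}HA^{1/2})B$$

is Hermitian and commutes with $B$. Equating this matrix to its adjoint gives $[L,A]=0$, so it equals $L$. Thus $L$ commutes with both $A$ and $B$, and must be a scalar.

It follows that $H$ is proportional to $C^{-1}$, the normal to the surface of constant determinant. The map is therefore a submersion at $(1,1)$, and its image contains a neighborhood of $C$ in that surface.

Consequently $(d_1,\dots,d_n)$ is a local minimum of $\sum F(d_j)$ subject only to a fixed value of $\sum d_j$. Varying two coordinates gives

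$$F'(d_j)=F'(d_k),\qquad F''(d_j)+F''(d_k)\ge0 .$$

By Eq. (5), all the $d_j$ coincide. Then $B$ is proportional to $A^{-1}$ and shares an eigenvector with $A$. This contradiction proves Eq. (6).

### B. Electrons and holes in series

Both Eq. (3) and the right side of Eq. (4) are continuous in $r_e$ and $r_h$, so we may assume that these have norm less than one. For such a matrix $r$, with singular values $\tanh x_j$, define

$$
M(r)=\begin{pmatrix}(1-rr^\dagger)^{-1/2}&(1-rr^\dagger)^{-1/2}r\\ r^\dagger(1-rr^\dagger)^{-1/2}&(1-r^\dagger r)^{-1/2}\end{pmatrix}. \tag{7}
$$

This is a positive element of $U(W_1,W_1)$ with eigenvalues $e^{\pm x_j}$. By the polar decomposition, every element of that group is a matrix of the form (7) times a block-diagonal unitary. Its singular values therefore come in pairs $e^{\pm d_j}$, and those of its upper left block are $\cosh d_j$.

The upper left block of $M(r_e)M(r_h^\dagger)$ is

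$$(1-r_er_e^\dagger)^{-1/2}(1+r_er_h)(1-r_h^\dagger r_h)^{-1/2},$$

the inverse of the matrix in Eq. (3). For this product, then, $g=\sum_jF(d_j)$.

Now apply Eq. (6) with $A=M(r_e)^2$ and $B=M(r_h^\dagger)^2$. It bounds $2g$ below by a sum of terms $F(\pm x_j\pm y_k)$ in which every signed index is used once. Each term is at least $F(x_j+y_k)$. Hence

$$g\ge\sum_{j,k}m_{jk}F(x_j+y_k)$$

for some doubly stochastic matrix $m$. Such a matrix is a mixture of permutations by Birkhoff's theorem, and Eq. (4) follows.

For equality, let $\pi$ be optimal and use unitary mode mixing in the superconducting lead to make $r_e={\rm diag}(\tanh x_j)$ and $r_h={\rm diag}(\tanh y_{\pi(j)})$. Eq. (3) then reduces to the sum in Eq. (4).

### C. Attaining the bound at zero bias

When $S_h=S_e^*$, we have $y_j=x_j$, and the two reflection matrices cannot be adjusted separately. The bound is still attained, because *the optimal permutation can be chosen to be an involution.*

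By continuity it suffices to prove this for distinct, positive, finite $x_j$. Let $\pi$ be optimal, with matrix $\Pi$. The cost is symmetric, so $(\Pi+\Pi^T)/2$ is optimal among all doubly stochastic matrices. Exchanging the partners of two pairs in its support cannot lower the cost.

Suppose $\pi$ has a cycle of odd length at least three. The values of $x_j$ cannot alternately rise and fall around it. So there are values $a<b<c$ such that $(a,b)$, $(b,a)$ and $(b,c)$ are all in the support. Two exchanges give

$$2F(a+b)\le F(2a)+F(2b),\qquad F(a+b)+F(b+c)\le F(a+c)+F(2b).$$

In terms of $D(u)=F(u+b)-F(u+a)$, these say that $D(b)\ge\max\{D(a),D(c)\}$.

However, $\ln(-F')=\ln2+\ln\sinh-3\ln\cosh$ is strictly concave on $(0,\infty)$. The derivative $D'(u)$ has the sign of $1-F'(u+b)/F'(u+a)$, which is therefore strictly increasing in $u$. This forces $D(b)<\max\{D(a),D(c)\}$, a contradiction.

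Only fixed points and even cycles remain. The cost of an even cycle is the average of the costs of the two ways of splitting it into transpositions of neighbors. Choosing the cheaper way in each cycle gives an optimal involution.

Let $\Pi$ be its matrix, and write $r_e=u\Theta v$ with $u,v$ unitary and $\Theta={\rm diag}(\tanh x_j)$. Multiply $S_e$ on the left by $(v^T\Pi u^\dagger)\oplus1$. This inserts a reflectionless, nonreciprocal mode mixer in the superconducting lead, and gives $r_e=v^T\Pi\Theta v$. With $r_h=r_e^*$,

$$r_er_h=v^T(\Pi\Theta\Pi\Theta)v^*,\qquad r_er_e^\dagger=v^T(\Pi\Theta^2\Pi)v^*,\qquad r_h^\dagger r_h=v^T\Theta^2v^* .$$

These matrices are diagonal in the same basis, and Eq. (3) gives $g=\sum_jF(x_j+x_{\pi(j)})$, as required.

### D. A bound in terms of the normal conductance

Let $\bar T$ be the mean of the $2W_1$ transmission eigenvalues. At zero bias the normal-state conductance is $(2e^2/h)W_1\bar T$. Eq. (4) implies

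$$
g\ge W_1\,\psi(\bar T),\qquad 
\psi(T)=\begin{cases}0,&T\le\frac12,\\[2pt] \frac{3+2\sqrt3}{9}\,(2T-1),&\frac12\le T\le\sqrt3-1,\\[2pt] T^2/(2-T)^2,&T\ge\sqrt3-1 .\end{cases} \tag{8}
$$

The middle branch is tangent to the convex function $T^2/(2-T)^2$, so $\psi$ is convex and lies below that function. By Jensen's inequality it suffices to treat one pair of channels, with mean transmission $T\ge1/2$. For this pair,

$$F(x+y)=\frac{2T-1+w^2}{(1+w)^2},\qquad w=\tanh x\tanh y\le1-T .$$

The right side decreases in $w$ up to $w=2T-1$ and then increases. For $T\ge2/3$ it is therefore at least its value at $w=1-T$, which is $T^2/(2-T)^2$. For $1/2\le T\le2/3$ it is at least $(2T-1)/2T\ge\frac34(2T-1)\ge\psi(T)$.

Eq. (8) is best possible up to an additive $O(1)$, even at zero bias. Take $W_2=W_1$. For the first branch, pair open channels with closed ones and close the rest. For the second, combine such pairs with channels of transmission $\sqrt3-1$. For the third, give all channels the same transmission.

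At zero field and bias, Beenakker's formula and convexity give $g\ge W_1\bar T^2/(2-\bar T)^2$. This inequality thus survives an arbitrary field when $\bar T\ge\sqrt3-1$. For large $W_1$ it can fail at every smaller positive $\bar T$.

## III. Application to the chaotic cavity

From now on $N\to\infty$, with $W_1/N\to p\in(0,1)$ and $q=1-p$.

### A. Arbitrary correlations

For the circular orthogonal and unitary ensembles (COE and CUE), the known density of transmission eigenvalues [2,3] says that $N^{-1}\sum_j\delta_{x_j}$ converges weakly in probability to

$$
d\nu=\frac1\pi\sqrt{\left[F(x)-(p-q)^2\right]_+}\,dx+(p-q)_+\,\delta_\infty . \tag{9}
$$

This measure on $[0,\infty]$ has mass $p$.

*If each of $S_e$ and $S_h$ is distributed according to the COE or the CUE, then for every joint distribution*

$$
\liminf\frac{\langle g\rangle}N\ \ge\ \gamma_{\min}=\min_m\int F(x+y)\,dm(x,y), \tag{10}
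$$

*where both marginals of $m$ equal $\nu$. The bound is attained with both matrices distributed according to the COE.*

The inequality follows from Eq. (4), since the optimal value for a continuous cost on a compact space depends continuously on the marginals.

For attainment, write a COE matrix in polar form as $S_e=(v\oplus v')^TS_0(x)(v\oplus v')$. Here the block $r$ of $S_0(x)$ is $\Theta$, and $v,v'$ are independent Haar unitaries, independent of $x$. Let $\Pi$ be an optimal involution for $x$, and define $S_h^*$ by replacing $v$ with $\Pi v$. Given $x$, the matrix $\Pi v$ is again Haar distributed, so $S_h$ belongs to the COE. As in section II C, equality holds in Eq. (4).

The minimum (10) can be identified explicitly in two ranges of $p$.

*Narrow superconducting lead.* The diagonal coupling $y=x$ gives $\gamma_{\rm sym}$. The function $F$ is concave where $F\ge2/3$ and strictly convex elsewhere. If $F(2x)\ge2/3$ throughout the support of $\nu$, then $2F(x+y)\ge F(2x)+F(2y)$, and the diagonal coupling is optimal. Otherwise, exchanging partners within the convex range strictly lowers the cost. Since $F(2x)\ge2/3$ is equivalent to $F(x)\ge2\sqrt6-4$, we obtain

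$$\gamma_{\min}=\gamma_{\rm sym}\quad\Longleftrightarrow\quad p\le\tfrac12\left(1-\sqrt{2\sqrt6-4}\right)\approx0.026 .$$

*Wider superconducting lead.* For $p\ge1/3$ the order-reversing coupling is optimal. To see this, let $\check F$ be the convex envelope of $F$ on $[0,\infty)$. It agrees with $F$ beyond the positive root $u_0<1.1$ of $\sinh2u_0=4u_0$. By the rearrangement inequality, order reversal minimizes the cost $\check F(x+y)$. It remains to check that this coupling only uses sums $x+y\ge u_0$.

The density in Eq. (9) is nonincreasing, so each such sum is at least twice the median of $\nu$. The density is also at most $2\sqrt{pq}/\pi$. Hence

$$x+y\ge\frac\pi2\sqrt{p/q}\ge\frac{\pi}{2\sqrt2}>1.1 .$$

In particular, $\gamma_{\min}$ vanishes exactly when the closed channels carry at least half the mass, that is, when $p\ge2/3$. For equal leads, the substitution $\tanh x=\sin\theta$ gives

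$$
\gamma_{\min}=\frac1\pi\int_0^{\pi/2}\frac{\sin^22\theta\;d\theta}{(2+\sin2\theta)^2}
=\frac12-\frac4{9\sqrt3}-\frac2{3\pi}\approx0.031, \tag{11}
$$

compared with $\gamma_{\rm sym}\approx0.146$ and $\gamma_{\rm ind}\approx0.167$.

### B. Isotropic correlations

The optimal correlations just found single out the superconducting lead and its eigenchannels. We call an ensemble *isotropic* if it prefers no modes, in the sense that its law is invariant under

$$
(S_e,S_h)\ \to\ (US_eU^T,\;U^*S_hU^\dagger) \tag{12}
$$

for every unitary $U$. Both ensembles in Eq. (1) are isotropic.

*Consider isotropic ensembles for which the eigenvalue distribution of $V=S_eS_h$ converges weakly in probability to a nonrandom measure $\mu$ with $\mu(\{-1\})\le2q$. Then the limits $f=\lim\langle{\rm tr}\,T_{eh}\rangle/(iW_2)$ and $\gamma$ exist, and*

$$
\gamma=\frac{pq\,(1+|f|^2)}{2p+q\,|1+f|^2},\qquad f=\frac{\sqrt{1+4pq\,\zeta}-1}{2q}, \tag{13}
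$$

*with the principal square root. The number $\zeta$ depends only on $p$ and $\mu$, and $|\zeta|\le1$.*

The condition on the atom at $-1$ excludes a macroscopic number of nearly bound states. It is automatic for $p\le1/2$.

We first reduce the statement to one about free variables. Apply Eq. (12) with an independent CUE matrix $U$. The quantities being averaged are bounded, so by conditioning we may take the original $S_e$ and $S_h$ to be deterministic. We may also pass to a subsequence on which all their joint moments converge, since the limits found below depend only on $p$ and $\mu$.

Let $P$ project on the superconducting lead, and set $Q=U^\dagger PU$ and $Q'=S_eQ^TS_e^\dagger$. Extend $T_{eh}$ by zero to all $N$ modes. Conjugation by $S_eU^T$ turns it into $iX(1)$, where

$$
X(z)=z\,(1-Q')\,VQ\,K(z)^{-1}(1-Q'),\qquad K(z)=1+z\,Q'VQ . \tag{14}
$$

The operator $X(z)$ is a contraction whenever $|z|\le1$ and $K(z)$ is invertible. Indeed, for $\xi$ in the range of $1-Q'$, put $w=K^{-1}\xi$ and $w'=-zVQw$. Then $w=\xi+Q'w'$, and $\|w'\|\le\|w\|$ gives $\|(1-Q')w'\|\le\|\xi\|$.

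Recall that subalgebras are free with respect to a normalized trace $\tau$ if every alternating product of traceless elements is traceless. We use two published facts:

- $Q$ and $Q^T$ are asymptotically free, and the variances of their joint moments tend to zero [11].
- A bounded family with a nonrandom limiting distribution, whose law is invariant under real orthogonal conjugation, is asymptotically free from a bounded deterministic family with a limiting distribution [12].

The second fact applies to the pair $(Q,Q^T)$. Thus $Q$, $Q^T$ and $\{S_e,S_h\}$ are free in the limit. Conjugation by $S_e$ preserves the third algebra, and also the algebra generated by the last two. Hence $Q$, $V$ and $Q'$ are free in the limit.

For $|z|<1$ the series for $K(z)^{-1}$ converges uniformly in $N$, so the moments of $X(z)$ converge to their free values. We compute these next.

### C. Summing the multiple reflections

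Define

$$\chi(w)=\int\frac{v\,d\mu(v)}{1+wv}\bigg/\int\frac{d\mu(v)}{1+wv},\qquad |w|<1 .$$

The denominator has real part greater than $1/2$, which gives $|w\chi(w)|<1$. Schwarz's lemma then gives $|\chi|\le1$. For small $z$, the implicit function theorem provides a solution of

$$
\lambda=\frac p{1+qf},\qquad \zeta=z\,\chi(z\lambda^2),\qquad f=\zeta\lambda \tag{15}
$$

near $\lambda=p$, $\zeta=f=0$. These equations make the three elements

$$
a_1=\frac{Q-\lambda}{1+fQ},\qquad a_2=\frac{\zeta-zV}{1+z\lambda^2V},\qquad a_3=\frac{Q'-\lambda}{1+fQ'} \tag{16}
$$

traceless.

Put $v_1=K^{-1}(1-Q')$, $v_2=Qv_1$ and $v_3=-zVv_2-1$, so that $v_1=Q'v_3+1$. Let $u_j$ be $v_j$ multiplied on the left by the denominator of $a_j$, and let $s_j=a_ju_j$. The three relations become

$$v_2=\lambda v_1+s_1,\qquad v_3=-\zeta v_2+s_2-1,\qquad v_1=\lambda v_3+s_3+1 .$$

Substitute these in $u_1=v_1+fv_2$, $u_2=v_2-\lambda^2(v_3+1)$ and $u_3=v_3+f(v_1-1)$. The result is

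$$
\begin{aligned}
u_1&=1-\lambda+\lambda s_2+s_3,\\
u_2&=\lambda(1-\lambda)+s_1+\lambda s_3,\\
u_3&=-(1+f)-\zeta s_1+s_2 .
\end{aligned} \tag{17}
$$

Note that $u_j$ does not contain $s_j$. The matrix of norms governing the iteration of $s_j=a_ju_j$ is nilpotent at $z=0$, so the iteration converges for small $z$. It expresses $s_j$ as a combination of alternating words in the $a$'s that begin with $a_j$.

By freeness, $1,s_1,s_2,s_3$ are mutually orthogonal for the norm $\|Y\|_2^2=\tau(Y^\dagger Y)$. Moreover, if $c$ belongs to the $j$th algebra and $Y$ is a combination of $1$ and the $s_k$ with $k\ne j$, then $\tau(cY)=\tau(c)\tau(Y)$ and $\|cY\|_2=\|c\|_2\|Y\|_2$.

Write $I_j=\|s_j\|_2^2$, $\ell=|\lambda|^2$ and $\phi=|f|^2$. Since $X=-(1-Q')(u_3+1)$, we have

$$
\tau(X)=qf,\qquad \|X\|_2^2=q(\phi+J),\qquad J=I_2+|\zeta|^2I_1 . \tag{18}
$$

From here on take $z>0$ when computing norms. The norms of $a_1$ and $a_3$ are found directly. That of $a_2$ follows from the identity $\zeta-a_2=zV(1+\lambda^2a_2)$ and the unitarity of $V$:

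$$
\|a_1\|_2^2=\|a_3\|_2^2=\frac{q\ell}p,\qquad \|a_2\|_2^2=\frac{z^2-|\zeta|^2}{1-z^2\ell^2}. \tag{19}
$$

This is the origin of the universality: no information about $\mu$ beyond $\zeta$ enters.

Let $E=\|u_1\|_2^2=|1-\lambda|^2+\ell I_2+I_3$. Eqs. (17) and (19) give

$$I_1=\frac{q\ell}pE,\qquad I_2=\|a_2\|_2^2\left(\frac{\ell E}p-\ell^2I_2\right),\qquad I_3=\frac{q\ell}p\left(|1+f|^2+J\right).$$

The first two of these yield

$$I_2=\frac{z^2\ell-\phi}{1-\phi\ell}\,\frac Ep,\qquad J=I_2+\frac{q\phi E}p .$$

Set $b=p+q|1+f|^2$. From Eq. (15), $p^2/\ell=b-pq\phi$ and $1-\lambda=\lambda q(1+f)/p$. The expressions for $J$ and $E$ therefore reduce to

$$
(b-p\phi)\,J=(z^2p-\phi b)\,E,\qquad bE=b-p+pJ . \tag{20}
$$

Eliminating $E$ gives

$$
\|X(z)\|_2^2=q\left[\phi+\frac{(b-p)(z^2p-\phi b)}{b^2-z^2p^2}\right]. \tag{21}
$$

We now remove the restriction to small $z$. The function $f(z)=\tau(X(z))/q$ is holomorphic in the unit disc, with $|f|\le1$. The first two equations in (15) then define holomorphic functions with $|\lambda|\le1$ and $|\zeta|\le|z|$. The third persists by analytic continuation, so

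$$f+qf^2=p\zeta .$$

Since $1+4pq\zeta$ has positive real part and $f(0)=0$, the root is the one in Eq. (13). Both sides of Eq. (21) are real analytic on $0<z<1$, because $b\ge p$. That equation therefore holds on the whole interval.

The appendix shows that the limits $f$ and $\gamma$ exist and are obtained by letting $z\to1$. If the limiting $f$ differs from $-1$, Eq. (21) tends to $pq(1+\phi)/(b+p)$, which is Eq. (13). If it equals $-1$, then $z^2p-\phi b\to0$, while $0\le(b-p)/(b^2-z^2p^2)\le1/p$. The limit is then $q$, again in agreement with Eq. (13). This completes the proof.

The two values in Eq. (1) correspond to $\zeta=1$ and $\zeta=0$. For a general $\zeta$, the change in the self-energy is simple. In Ref. [1] it is determined by $\alpha=p/(1+f)$ and $f=\sum_kc_k\alpha^{2k-1}$, where $w(x)=\sum_kc_kx^k$ obeys $w=x+w^2$. Replacing $c_k$ by $\zeta^kc_k$ gives exactly $f+qf^2=p\zeta$.

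For real $f=\tan(\theta/2)$, Eq. (13) reads

$$\frac1\gamma=\frac{1+\cos\theta}q+\frac{1+\sin\theta}p .$$

This is the series law expected from the pairing-angle descriptions [4,5]. The derivation above shows that it requires no model for the crossover.

### D. The least isotropic conductance

*Under the hypotheses of section III B, the minimum of $\gamma$ is*

$$
\gamma_{\rm iso}=\begin{cases}\frac12\left(1-1/\sqrt{1+4pq}\right),&p\le\frac12,\\[4pt] \frac12\left(1-\sqrt{p^2+q^2}\right),&p\ge\frac12 .\end{cases} \tag{22}
$$

*It is attained with both matrices distributed according to the COE.*

First, every $|\zeta|<1$ occurs. Take $S_e=UU^T$ and $S_h=U^*\Lambda U^\dagger$, with $U$ in the CUE and $\Lambda$ a diagonal unitary having no eigenvalue $-1$. Both matrices belong to the COE, and there is no bound state. Let the spectrum of $\Lambda$ approach the Poisson measure with moments $\int v^k\,d\mu=\zeta^k$, $k\ge0$. Then $\chi$ is the constant $\zeta$. The choice $\Lambda=1$ gives $\zeta=1$.

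Next, write Eq. (13) as

$$\gamma=\frac{pq}{1+\Xi(f)},\qquad \Xi(f)=\frac{p(1-|f|^2)+2q\,{\rm Re}f}{1+|f|^2}.$$

The Cauchy–Schwarz inequality gives $\Xi\le\sqrt{p^2+q^2}$, so the second line of Eq. (22) is always a lower bound. Along the positive real axis, $\Xi$ increases until it reaches this value at the positive root $f_0$ of $qf^2+2pf=q$. The corresponding $\zeta_0=(f_0+qf_0^2)/p$ satisfies

$$p(\zeta_0-1)=(q-p)(1+f_0).$$

For $p\ge1/2$ we thus have $0<\zeta_0\le1$, and the bound is attained.

For $p\le1/2$, let $f_1\le f_0$ be the value of $f$ at $\zeta=1$. Eq. (13) implies ${\rm Re}f\le f_1$. Since $\Xi+p=2(p+q\,{\rm Re}f)/(1+|f|^2)$, we have

$$\Xi(f)\le\Xi\left(\max\{0,{\rm Re}f\}\right)\le\Xi(f_1).$$

This proves the first line of Eq. (22).

In the opposite direction, $\zeta\to-1$ gives $\gamma\to\min(p,q)$. The trivial upper bound $g\le\min(W_1,W_2)$ therefore cannot be improved at leading order, even within the isotropic class.

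## IV. Conclusions and outlook

At fixed transmission eigenvalues, no coherent mixing of modes lowers the Andreev conductance more than the best pairing of channels does. Eq. (3) also describes two normal scatterers in series, after a change in the sign of $r_h$. Hence Eq. (4) is the sharp lower bound for that problem as well.

For the many-mode cavity, the answer depends on which correlations are allowed. Among the isotropic ensembles of section III B, the time-reversal symmetric result of Ref. [1] is the minimum exactly when $p\le1/2$. For $p>1/2$ the least conductance is, to leading order,

$$\frac{2e^2}h\left(W_1+W_2-\sqrt{W_1^2+W_2^2}\right),$$

which lies strictly below both values in Eq. (1). Without isotropy, the symmetric result is the minimum only for $p\lesssim0.026$, and the leading-order conductance can vanish once $p\ge2/3$.

Between $p\approx0.026$ and $p=1/3$, we have the exact minimum only in the variational form (10). We have not treated isotropic ensembles with $\mu(\{-1\})>2q$. The extremal junctions are specified by their scattering matrices, and it remains to be seen how closely a realistic device can approach them.

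## Appendix

Here we justify exchanging the limits $N\to\infty$ and $z\to1$.

Suppose $K(1)\xi=0$. Equality of norms in $\xi=-Q'VQ\xi$ forces $Q\xi=Q'\xi=\xi$ and $V\xi=-\xi$. The intersection of two free projections of traces $s$ and $t$ has trace $(s+t-1)_+$ [13]. Applying this twice, the kernel of the limiting operator $K(1)$ has trace at most $\left(\mu(\{-1\})-2q\right)_+=0$.

Given $\eta>0$, we can therefore choose $\delta>0$ such that the number $k$ of singular values of the matrix $K(1)$ in $[0,\delta]$ satisfies $\limsup\langle k\rangle/N\le\eta$. For $0<1-z<\delta/2$, the matrix $K(z)$ has at most $k$ singular values below $\delta/2$.

Since $K(z)-zK(1)=1-z$, we have

$$X(1)-X(z)=(1-z)(1-Q')\,VQ\,K(1)^{-1}K(z)^{-1}(1-Q').$$

This difference has norm at most 2, and at most $2k$ of its singular values exceed $2(1-z)/\delta^2$. Thus

$$\limsup_{N\to\infty}\frac1N\left\langle\|X(1)-X(z)\|_{\rm HS}^2\right\rangle\le8\eta+\frac{4(1-z)^2}{\delta^4}.$$

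Let $z\to1$ and then $\eta\to0$. The averaged normalized traces of $X(z)$ and $X(z)X(z)^\dagger$ converge for each $z<1$. The estimate shows that they also converge at $z=1$, and that their limits are continuous as $z\to1$.
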